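\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathbb{V}}
\def\U{\mathcal{U}}
\def\one{\mathbf{1}}
\def\op{o_{\mathbb{P}}}
\def\Op{O_{\mathbb{P}}}

\title{\textbf{A short proof of asymptotic linearity in calibrated sensitivity models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In observational studies, a calibrated sensitivity model limits unmeasured confounding to a multiple of the confounding seen in the data. McClean, Branson, and Kennedy introduced these models, and their main result is that estimators of the resulting bounds on the average treatment effect are asymptotically linear. However, the proof is long, especially for the odds ratio model, whose bound depends on measured confounding through an optimization problem. We give a short, self-contained proof. Its main step compares threshold weights at two values of the sensitivity parameter, which yields both the derivative of the conditional bound and the domination needed to average it over covariates. The argument needs no inverse or implicit function theorem, and it removes the assumptions that the outcome is bounded and has a density. We also give a short proof for the outcome regression model and make two necessary corrections to the original statements.
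\end{abstract}

\section{Introduction} \label{sec:intro}

In causal inference with observational data, treated and untreated subjects may differ in ways that were never recorded. A sensitivity analysis limits the size of this unmeasured confounding $U$ and reports the causal effects that remain possible. To give the limit an interpretable scale, \citet{mbk}, hereafter MBK, proposed \emph{calibrated sensitivity models}, which require
\[
U \leq \Gamma M,
\]
where $M$ is confounding measured from the observed covariates and the analyst chooses $\Gamma>0$. The implied upper bound $\U(\Gamma)$ on the average treatment effect (ATE) depends on $M$, which must itself be estimated.

\medskip

The main result of MBK is that their estimator of $\U(\Gamma)$ is asymptotically linear, with an influence function that includes the contribution from estimating $M$. It appears as their Theorem~1 for the effect differences model and their Theorem~2 for the odds ratio model. Their supplement adds a version for the outcome model, Theorem~4.\footnote{Numbering refers to the version of MBK that includes an appendix on robustness values.} The odds ratio case is the hardest. It rests on five lemmas about derivatives, a loss minimization characterization of the bound, two results on estimated maxima, and a general theorem on maximum likelihood.

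\medskip

This paper proves these results directly. First, we differentiate the odds ratio bound from its definition as a supremum, using one inequality twice. This replaces the five lemmas and the loss minimization characterization. It also weakens a six-part regularity assumption to a first moment and the absence of one atom. Second, we use the fact that a separated maximum is locally linear. In the effect differences model, the estimator is then exactly a sample average with probability tending to one. Third, for the outcome model, we replace a remainder calculation of several pages by reading off three coefficients of an affine function. Beyond elementary inequalities and rules for convergence in probability, we use only Taylor's theorem, dominated convergence, the law of large numbers, and the central limit theorem.

\medskip

Two of the original statements need correction. The odds ratio expansion holds in its printed form for the cross-fitted estimator, but with a single split one of its terms is an average over the training sample. We prove both forms. The supplementary theorem for the outcome model needs a boundedness condition that its original proof uses tacitly. Remarks~\ref{rem:split} and~\ref{rem:counter} show that both statements are false without correction.

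\subsection{Structure of the paper}

Section~\ref{sec:setup} fixes notation and reviews earlier arguments. Section~\ref{sec:id} describes the bounds and states the key inequality. Section~\ref{sec:est} states the two main theorems, and Section~\ref{sec:disc} discusses the regularity condition that remains. The outcome model and all proofs are in the supplementary materials.

\section{Setup and background} \label{sec:setup}

\subsection{Notation}

There are two independent samples of size $n$: a training sample with empirical measure $\P_n'$ and an estimation sample with empirical measure $\P_n$. The pooled empirical measure is $\P_{2n}=(\P_n+\P_n')/2$. Every estimated function is built from the training sample. For such a function, $\P f$ is the mean of $f(Z)$ over a new observation with the training sample held fixed, and $\|f\|_2^2=\P f^2$. Norms that appear in hypotheses are understood to be finite. We write $[d]=\{1,\dots,d\}$ and $y_+=\max(y,0)$.

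\subsection{Data, assumptions, and adjusted mean differences}

The observations are independent copies of $Z=(X,A,Y)$, with covariates $X\in\mathbb{R}^d$, treatment $A\in\{0,1\}$, and an outcome satisfying $\E|Y|<\infty$. For a subvector $V$ of $X$, let $\pi_a(V)=\P(A=a\mid V)$ and $\mu_a(V)=\E(Y\mid A=a,V)$. Estimated propensity scores satisfy $\widehat\pi_0=1-\widehat\pi_1$.

\begin{assumption} \label{a:pos}
\emph{Positivity:} For some $\varepsilon>0$, $\varepsilon\le\pi_1(X)\le1-\varepsilon$ almost surely.
\end{assumption}

By averaging, the same bounds hold for every $\pi_1(V)$. Let $X_{-j}$ omit the $j$th covariate, with $X_{-0}=X$. The adjusted mean difference based on $X_{-j}$ is $\psi_j=\P\phi_j$, where
\[
\phi_j(Z)=\mu_1(X_{-j})-\mu_0(X_{-j})+\frac{2A-1}{\pi_A(X_{-j})}\{Y-\mu_A(X_{-j})\}.
\]
We call $v\in\mathbb{R}^d$ \emph{separated at $j'$ with sign $\sigma\in\{-1,1\}$} if $\sigma v_{j'}>0$ and $\sigma v_{j'}>|v_j|$ for all $j\ne j'$. This combines two assumptions of MBK: measured confounding is non-zero, and a unique covariate attains it.

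\subsection{Earlier arguments}

The closest work is MBK, and we keep their division of the error into sampling variation, nuisance bias, and error in measured confounding. Their odds ratio bound and its influence function come from \citet{yad}, who study the model of \citet{ros}. MBK differentiate the bound by applying the inverse function theorem to an estimating equation from that paper.

\medskip

Another route can be assembled from the literature on expectiles \citep{np}. The dual representation in \citet{bel} identifies the conditional bound as an expectile, and \citet[Proposition~1]{hk} differentiate expectiles using the implicit function theorem. One must then justify differentiating under the expectation over $X$. Thus the formula for the derivative is known. The proof of Lemma~\ref{lem:key} does the work of all three steps in a few lines, without invoking either result.

\medskip

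The devices we use are classical. Optimal threshold weights appear in \citet{al} and \citet{yad}, and clearing the denominator of a ratio objective is the method of \citet{din}. Comparing optimizers at two parameter values is the usual idea behind envelope theorems \citep{ms}. We use concavity for logistic regression as in \citet{hp}, and the sample splitting bound is Lemma~2 of \citet{kbg}. We prove each fact that we need.

\section{Partial identification} \label{sec:id}

The theorems concern estimation of the following functionals, which MBK derive as upper bounds on the ATE. Lower bounds are obtained by replacing $Y$ with $-Y$ and changing the sign of the result. In the effect differences model,
\begin{equation} \label{eq:fx}
\U(\Gamma)=\psi_0+\Gamma\max_{j\in[d]}|\psi_0-\psi_j|.
\end{equation}
In the odds ratio model, $\U(\Gamma)=u(t_0)$ with $t_0=\exp(\Gamma M)$ and $M>0$, where for $t\ge1$
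\[
u(t)=\E\big\{AY+(1-A)\theta_1^+(X;t)-(1-A)Y-A\theta_0^-(X;t)\big\}.
\]
Here $\theta_a^+(x;t)$ and $\theta_a^-(x;t)$ are the supremum and infimum of $\E\{YL(Y)\mid A=a,X=x\}$ over measurable $L$ that have conditional mean one and satisfy $0\le L(y)\le tL(\widetilde y)$ for all $y,\widetilde y$.

\medskip

These $L$ are exactly the weights $w:\mathbb{R}\to[1,t]$ divided by their conditional means: given $L$, we have $\inf L\ge1/t$ and can take $w=L/\inf L$. We can therefore treat both arms at once with the signed outcome $R=(2A-1)Y$. Setting
\[
\vartheta_a(x;t)=\sup_{1\le w\le t}\frac{\E\{w(R)R\mid A=a,X=x\}}{\E\{w(R)\mid A=a,X=x\}}
\]
gives $\vartheta_1=\theta_1^+$ and $\vartheta_0=-\theta_0^-$, so
\begin{equation} \label{eq:u}
u(t)=\E\{R+\vartheta_{1-A}(X;t)\}=\E R+\sum_{a}\E\{\pi_{1-a}(X)\vartheta_a(X;t)\}.
\end{equation}

\subsection{Differentiable bounds}

The key inequality concerns a single distribution.

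\begin{lemma} \label{lem:key}
\textbf{\emph{(Comparing thresholds)}} Let $R$ be any integrable random variable. For $t\ge1$, put
\[
\vartheta(t)=\sup_{1\le w\le t}\frac{\E\{w(R)R\}}{\E\{w(R)\}},\qquad g(t)=\E\{R-\vartheta(t)\}_+,\qquad q(t)=\P\{R>\vartheta(t)\}.
\]
Then, for all $s,t\ge1$,
\begin{gather}
\E\{R-\vartheta(t)\}+(t-1)g(t)=0, \label{eq:root}\\
\frac{(s-t)\,g(t)}{1+(s-1)q(t)}\;\le\;\vartheta(s)-\vartheta(t)\;\le\;\frac{(s-t)\,g(s)}{1+(t-1)q(s)}. \label{eq:sandwich}
\end{gather}
Consequently, $\vartheta$ is Lipschitz with constant $2\E|R|$. If $t>1$ and $\P\{R=\vartheta(t)\}=0$, then $\vartheta'(t)=g(t)/\{1+(t-1)q(t)\}>0$.
\end{lemma}

Intuitively, the best weight at level $t$ is as large as possible above $\vartheta(t)$ and as small as possible below it. Keeping this threshold while moving to level $s$ gives the left side of \eqref{eq:sandwich}. The right side is the same inequality with $s$ and $t$ exchanged.

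\medskip

Let $g_a(x;t)$ and $q_a(x;t)$ denote $g(t)$ and $q(t)$ for the law of $R$ given $A=a,X=x$, and let $\kappa_a=1+(t-1)q_a$. In this notation, the uncentered influence function of \citet{yad} is
\begin{equation} \label{eq:varphi}
\varphi_t(Z)=R+\vartheta_{1-A}(X;t)+\frac{\pi_{1-A}(X)}{\pi_A(X)}\cdot\frac{R-\vartheta_A(X;t)+(t-1)\{R-\vartheta_A(X;t)\}_+}{\kappa_A(X;t)}.
\end{equation}

\begin{assumption} \label{a:atom}
\emph{No atom at the threshold:} $\P\{R=\vartheta_A(X;t_0)\}=0$.
\end{assumption}

This holds whenever $Y$ has a density given $(A,X)$, so it follows from the regularity assumption of MBK.

\begin{lemma} \label{lem:diff}
\textbf{\emph{(Derivative of the odds ratio bound)}} Under Assumptions~\ref{a:pos} and~\ref{a:atom}, $\P\varphi_t=u(t)$ for every $t\ge1$, and
\begin{equation} \label{eq:D}
D:=\frac{\partial}{\partial M}\U(\Gamma)=\Gamma t_0\sum_a\E\left\{\pi_{1-a}(X)\frac{g_a(X;t_0)}{\kappa_a(X;t_0)}\right\}\in(0,\infty).
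\end{equation}
\end{lemma}

In the notation of MBK, $g_1=\widetilde f_1$, $g_0=f_0$, $\kappa_1=t_0\nu_1^+$, and $\kappa_0=\nu_0^-$. Hence \eqref{eq:D} agrees with their derivative.

\section{Estimation and inference} \label{sec:est}

We now state the two main theorems. The estimators and the numbered conditions are those of MBK.

\subsection{Effect differences}

\begin{definition} \label{def:fx}
Let $\widehat\phi_j$ be $\phi_j$ with estimated nuisance functions, and estimate \eqref{eq:fx} by
\[
\widehat\U(\Gamma)=\P_n\widehat\phi_0+\Gamma\max_{j\in[d]}\big|\P_n(\widehat\phi_0-\widehat\phi_j)\big|.
\]
\end{definition}

\begin{assumption} \label{a:fx}
\emph{Separated effect differences:} The vector $(\psi_0-\psi_j)_{j\in[d]}$ is separated at $j'$ with sign $\sigma$.
\end{assumption}

\begin{theorem} \label{thm:fx}
\textbf{\emph{(Effect differences model)}} Suppose Assumptions~\ref{a:pos} and~\ref{a:fx} hold, and
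\begin{enumerate}
\item each $\widehat\pi_1(X_{-j})$ takes values in $[c,1-c]$ for a constant $c>0$,
\item $\|\widehat\phi_j-\phi_j\|_2=\op(1)$ for $0\le j\le d$, and
\item $\|(\widehat\pi_1-\pi_1)(X_{-j})\|_2\sum_a\|(\widehat\mu_a-\mu_a)(X_{-j})\|_2=\op(n^{-1/2})$ for $j\in\{0,j'\}$.
\end{enumerate}
Then
\begin{equation} \label{eq:fxlim}
\widehat\U(\Gamma)-\U(\Gamma)=(\P_n-\P)\{\phi_0+\sigma\Gamma(\phi_0-\phi_{j'})\}+\op(n^{-1/2}).
\end{equation}
\end{theorem}

Only two covariate sets need a rate condition because, with probability tending to one, the others drop out of the estimator.

\subsection{Odds ratio}

In this model, MBK define measured confounding through a logistic projection of the propensity score. The logistic model need not be correct.

\begin{definition} \label{def:M}
Let $\Psi(v)=1/(1+e^{-v})$, and let $\ell_b(Z)=Ab^TX-\log(1+e^{b^TX})$ be the logistic log-likelihood. Let $\beta$ and $\widehat\beta$ maximize $\P\ell_b$ and $\P_n'\ell_b$, respectively, over $b\in B\subseteq\mathbb{R}^d$. Put $M=\max_j|\beta_j|$ and $\widehat M=\max_j|\widehat\beta_j|$.
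\end{definition}

\begin{assumption} \label{a:odds}
\emph{Bounded covariates and separated coefficients:} $X\in[0,1]^d$, and $\beta$ is separated at $j'$ with sign $\sigma$.
\end{assumption}

\begin{definition} \label{def:odds}
Let $\widehat t=\exp(\Gamma\widehat M)$, and let $\widehat\varphi$ be \eqref{eq:varphi} at $t=\widehat t$ with estimates in place of $\pi_a,\vartheta_a,\kappa_a$. The single split estimator is $\widehat\U(\Gamma)=\P_n\widehat\varphi$. The cross-fitted estimator $\widehat\U_{\mathrm{cf}}(\Gamma)$ is the average of $\widehat\U(\Gamma)$ and the same estimator with the two samples exchanged.
\end{definition}

\begin{theorem} \label{thm:odds}
\textbf{\emph{(Odds ratio model)}} Suppose Assumptions~\ref{a:pos}, \ref{a:atom}, and~\ref{a:odds} hold, and
\begin{enumerate}
\item no affine hyperplane contains $X$ almost surely,
\item $\beta$ lies in the interior of $B$,
\item $\|\widehat\varphi-\varphi_{t_0}\|_2=\op(1)$, and
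\item $\P(\widehat\varphi-\varphi_{\widehat t}\,)=\op(n^{-1/2})$.
\end{enumerate}
Let $\dot\ell=\{A-\Psi(\beta^TX)\}X$, $I_\beta=\E\{\Psi'(\beta^TX)XX^T\}$, and $\phi_M=\sigma\,(I_\beta^{-1}\dot\ell)_{j'}$. Then, with $D$ as in \eqref{eq:D},
\begin{align}
\widehat\U(\Gamma)-\U(\Gamma)&=(\P_n-\P)\varphi_{t_0}+D\,(\P_n'-\P)\phi_M+\op(n^{-1/2}), \label{eq:single}\\
\widehat\U_{\mathrm{cf}}(\Gamma)-\U(\Gamma)&=(\P_{2n}-\P)(\varphi_{t_0}+D\phi_M)+\op(n^{-1/2}). \label{eq:cf}
\end{align}
\end{theorem}

The term $\varphi_{t_0}$ would be present even if $M$ were known, and $D\phi_M$ is the contribution from estimating it.\footnote{We use the standard logistic log-likelihood, score, and information, and the influence function of \citet{yad}. These are the objects MBK name, although their displayed formulas for them contain misprints.}

\begin{remark} \label{rem:split}
MBK describe cross-fitting but, for ease of notation, state their theorem for a single split, with both terms averaged under $\P_n$. Since their $\widehat M$ comes from the training sample, that display differs from \eqref{eq:single} by $D(\P_n'-\P_n)\phi_M$. Multiplied by $\sqrt n$, this converges in law to $N\{0,2D^2\V(\phi_M)\}$. The limit is not degenerate: $D>0$, and $\phi_M=\{A-\Psi(\beta^TX)\}v^TX$ for some $v\ne0$, so $\V(\phi_M)\ge\varepsilon^2\E\{(v^TX)^2\}>0$. Their expansion should therefore be read as \eqref{eq:cf}.
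\end{remark}

\subsection{Inference}

When the influence functions in \eqref{eq:fxlim} and \eqref{eq:cf} have finite, positive variance, the central limit theorem gives asymptotically valid Wald upper confidence limits for $\U(\Gamma)$. These also cover the ATE whenever it is at most $\U(\Gamma)$. For the single split estimator in \eqref{eq:single}, the two averages are independent, so the limiting variance at scale $\sqrt n$ is $\V(\varphi_{t_0})+D^2\V(\phi_M)$.

\section{Discussion: regularity of the outcome} \label{sec:disc}

The Lipschitz constant in Lemma~\ref{lem:key} depends only on a first moment. This is why we need neither a bounded outcome nor continuity of any function in $x$. The only local property of the outcome distribution that we use is Assumption~\ref{a:atom}, which makes the two sides of \eqref{eq:sandwich} agree to first order. The same condition governs asymptotic normality of sample expectiles \citep{hk}.

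\medskip

As a result, Theorem~\ref{thm:odds} covers binary outcomes, which the original density assumption excludes. If $Y\in\{0,1\}$ and $0<\mu_a(X)<1$, then \eqref{eq:root} places $\vartheta_a(X;t_0)$ strictly between the two values that $R$ takes in arm $a$. Assumption~\ref{a:atom} then holds automatically.

\newpage
\appendix
{\huge\noindent\textbf{Supplementary Materials}}

\bigskip

\noindent There are four appendices.
\begin{description}
\item[Appendix~\ref{app:out}] states and proves the result for the outcome model.
\item[Appendix~\ref{app:id}] proves Lemmas~\ref{lem:key} and~\ref{lem:diff}.
\item[Appendix~\ref{app:est}] proves Theorems~\ref{thm:fx} and~\ref{thm:odds}, without using Appendix~\ref{app:out}.
\item[Appendix~\ref{app:tech}] proves two elementary facts about sample splitting and maxima.
\end{description}

\section{Estimation with the outcome model} \label{app:out}

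Let $\mathcal S$ be a non-empty family of subsets of $[d]$. For $a\in\{0,1\}$ and $S\in\mathcal S$, let $V=X_{-S}$ omit the covariates in $S$, and abbreviate
\begin{gather*}
J=\one(A=a),\qquad \pi=\pi_a(X),\qquad p=\pi_a(V),\\
\mu=\mu_a(X),\qquad \alpha=\mu_a(V),\qquad m=\E(\mu\mid J=0,V),\qquad \delta=\delta_{a,S}=\alpha-m.
\end{gather*}
With $M_a^2=|\mathcal S|^{-1}\sum_S\|\delta_{a,S}\|_2^2$ and $\rho_a=\|\pi_{1-a}(X)\|_2$, the bound of MBK is
\[
\U(\Gamma)=\psi_0+\Gamma\sum_a\rho_aM_a.
\]
Their uncentered influence functions for $\|\pi\|_2^2$ and $\|\delta\|_2^2$ are $\xi_a=2\pi J-\pi^2$ and $\lambda_{a,S}=2\delta T-\delta^2$, where
\begin{equation} \label{eq:T}
T=\alpha-m+\frac{J}{p}(Y-\alpha)-\frac{J(1-\pi)}{\pi(1-p)}(Y-\mu)-\frac{1-J}{1-p}(\mu-m).
\end{equation}
As usual for an influence function, $\lambda_{a,S}$ is taken to be square integrable. Write $\lambda_a=|\mathcal S|^{-1}\sum_S\lambda_{a,S}$.

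\begin{definition}
Substitute estimates for $\pi,p,\mu,\alpha,m$ in these formulas, and set
\[
\widehat\U(\Gamma)=\P_n\widehat\phi_0+\Gamma\sum_a\sqrt{\P_n\widehat\xi_{1-a}}\,\sqrt{\P_n\widehat\lambda_a}.
\]
\end{definition}

\begin{theorem} \label{thm:out}
\textbf{\emph{(Outcome model)}} Suppose Assumption~\ref{a:pos} holds and, for all $a$ and $S$, $0<M_a<\infty$ and
\begin{enumerate}
\item $\widehat\pi$ and $\widehat p$ take values in $[c,1-c]$ for a constant $c>0$,
\item $\|\widehat\phi_0-\phi_0\|_2+\|\widehat\xi_a-\xi_a\|_2+\|\widehat\lambda_{a,S}-\lambda_{a,S}\|_2=\op(1)$,
\item with $\overline m=\E(\widehat\mu\mid J=0,V)$, computed with the training sample fixed,
\begin{align*}
&\|\widehat\pi-\pi\|_2^2+\big(\|\widehat\alpha-\alpha\|_2+\|\widehat m-m\|_2\big)^2+\|\widehat p-p\|_2\big(\|\widehat\alpha-\alpha\|_2+\|\widehat m-\overline m\|_2\big)\\
&\qquad+\|\widehat\mu-\mu\|_2\big(\|\widehat\pi-\pi\|_2+\|\widehat p-p\|_2\big)=\op(n^{-1/2}),
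\end{align*}
\item $\|\widehat\delta\|_\infty=\Op(1)$.
\end{enumerate}
Then
\[
\widehat\U(\Gamma)-\U(\Gamma)=(\P_n-\P)\left\{\phi_0+\Gamma\sum_a\left(\frac{\rho_a}{2M_a}\lambda_a+\frac{M_a}{2\rho_a}\xi_{1-a}\right)\right\}+\op(n^{-1/2}).
\]
\end{theorem}

Conditions 1--3 collect the seven conditions of MBK. Condition 4 is the one they use tacitly, when they apply Cauchy--Schwarz to a remainder containing the factor $\widehat\delta$.

\begin{proof}
Completing the square gives
\begin{equation} \label{eq:square}
\P\widehat\xi_a-\|\pi\|_2^2=-\|\widehat\pi-\pi\|_2^2,\qquad
\P\widehat\lambda_{a,S}-\|\delta\|_2^2=2\P\{\widehat\delta(\widehat T-\delta)\}-\|\widehat\delta-\delta\|_2^2.
\end{equation}
Both squared errors are $\op(n^{-1/2})$ by condition 3. Let $N$ be the sum of the three residual terms in \eqref{eq:T}, with estimated $\pi,p$ but true $\alpha,m,\mu$. Each of these terms has mean zero given $V$ or given $X$, so $\P(\widehat\delta N)=0$. Since \eqref{eq:T} is affine in $(\alpha,m,\mu)$, reading off the coefficients gives
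\begin{equation} \label{eq:affine}
\widehat T-\delta=N+\frac{\widehat p-J}{\widehat p}(\widehat\alpha-\alpha)+\frac{\widehat p-J}{1-\widehat p}(\widehat m-m)-\frac{\widehat\pi-J}{\widehat\pi(1-\widehat p)}(\widehat\mu-\mu).
\end{equation}
Multiply by $\widehat\delta$ and apply $\P$. Conditioning replaces $J$ by $p$ in the first two fractions and by $\pi$ in the third. Hence
\[
|\P\{\widehat\delta(\widehat T-\delta)\}|\le\frac{\|\widehat\delta\|_\infty}{c^2}\Big\{\|\widehat p-p\|_2\big(\|\widehat\alpha-\alpha\|_2+\|\widehat m-m\|_2\big)+\|\widehat\pi-\pi\|_2\|\widehat\mu-\mu\|_2\Big\}.
\]
This is $\op(n^{-1/2})$ by conditions 3 and 4, because $\overline m-m=\E\{(1-J)(\widehat\mu-\mu)\mid V\}/(1-p)$ has norm at most $\|\widehat\mu-\mu\|_2/\varepsilon$. The bias of $\widehat\phi_0$ is also $\op(n^{-1/2})$, by \eqref{eq:dr} below.

By Lemma~\ref{lem:split}, $\P_n(\widehat\phi_0,\widehat\xi_{1-a},\widehat\lambda_a)$ therefore equals $(\psi_0,\rho_a^2,M_a^2)+(\P_n-\P)(\phi_0,\xi_{1-a},\lambda_a)+\op(n^{-1/2})$. The last two coordinates have errors $\Op(n^{-1/2})$. Expanding $\sqrt{x}\sqrt{y}$ to first order at $(\rho_a^2,M_a^2)$ finishes the proof.
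\end{proof}

\begin{remark} \label{rem:counter}
Condition 4 cannot simply be deleted. Let $X_1\sim N(0,1)$ and $X_2\sim\mathrm{Bernoulli}(1/2)$ be independent, with $\pi_1(X)=(1+2X_2)/4$, $Y=X_1X_2$, and $\mathcal S=\{\{2\}\}$. Then $V=X_1$, $p=1/2$, and $\delta=(2a-1)V/2$. For large $n$, choose $v_n\to\infty$ with $v_n\P(V>v_n)=n^{-1/2}$, and put $H_n=\one(V>v_n)$. Use the true nuisance functions as estimates, except that $\widehat\mu_1(V)=\mu_1(V)+H_n$ and $\widehat\pi_1(V)=1/2+H_n/4$.

Conditions 1--3 hold, because $\P H_n=o(n^{-1/2})$ and $|\widehat\lambda_a-\lambda_a|$ is at most a constant times $(1+V^2)H_n$. By \eqref{eq:square} and \eqref{eq:affine}, the only non-zero bias is
\[
\P\widehat\lambda_1-M_1^2=\tfrac13\P\{(V-1)H_n\}\sim\tfrac13n^{-1/2}.
\]
The expansion of $\widehat\U(\Gamma)$ thus acquires the extra term $\Gamma\rho_1n^{-1/2}/(6M_1)$.
\end{remark}

\section{Results in Section~\ref{sec:id}} \label{app:id}

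\subsubsection*{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Note that $\E R\le\vartheta(t)\le t\E|R|$. By definition, the ratios $\E[w(R)\{R-\vartheta(t)\}]/\E\{w(R)\}$ have supremum zero over $1\le w\le t$. Their denominators lie in $[1,t]$, so their numerators also have supremum zero. The numerator is maximized pointwise by $w(R)=1+(t-1)\one\{R>\vartheta(t)\}$. This proves \eqref{eq:root}.

At level $s$, the weight $1+(s-1)\one\{R>\vartheta(t)\}$ is admissible. Therefore, by \eqref{eq:root},
\[
\vartheta(s)-\vartheta(t)\ge\frac{\E\{R-\vartheta(t)\}+(s-1)g(t)}{1+(s-1)q(t)}=\frac{(s-t)g(t)}{1+(s-1)q(t)}.
\]
Exchanging $s$ and $t$ gives the other half of \eqref{eq:sandwich}.

Both denominators in \eqref{eq:sandwich} are at least one, and $0\le g\le\E(R-\E R)_+\le2\E|R|$, which gives the Lipschitz bound. So, as $s\to t$, we have $\vartheta(s)\to\vartheta(t)$ and $g(s)\to g(t)$. If $R$ has no atom at $\vartheta(t)$, then also $q(s)\to q(t)$, and dividing \eqref{eq:sandwich} by $s-t$ yields the derivative. It is positive, since $g(t)=0$ and \eqref{eq:root} would force $R=\vartheta(t)$ almost surely.
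\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:diff}}

\begin{proof}
Apply Lemma~\ref{lem:key} to the law of $R$ given $A=a,X=x$. The function $\vartheta_a(\cdot\,;t)$ is measurable because, by \eqref{eq:root}, it exceeds $r$ exactly where $\E\{R-r+(t-1)(R-r)_+\mid A=a,X=x\}>0$. Let $K_a(X)=\E(|Y|\mid A=a,X)$. Then $|\vartheta_a|\le tK_a$ and $\E K_a\le\E|Y|/\varepsilon$, so every term in \eqref{eq:varphi} is integrable. The last term has mean zero given $(A,X)$ by \eqref{eq:root}, and hence $\P\varphi_t=u(t)$.

By Assumptions~\ref{a:pos} and~\ref{a:atom}, the difference quotients of $\vartheta_a(X;\cdot)$ at $t_0$ converge almost surely to $g_a/\kappa_a>0$. They are bounded by $2K_a$, so dominated convergence lets us differentiate \eqref{eq:u} under the expectation. Multiplying by $\partial t_0/\partial M=\Gamma t_0$ gives \eqref{eq:D}.
\end{proof}

\section{Proofs for Section~\ref{sec:est}} \label{app:est}

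\subsubsection*{Proof of Theorem~\ref{thm:fx}}

\begin{proof}
We have $|\P\widehat\phi_j-\psi_j|\le\|\widehat\phi_j-\phi_j\|_2$. Condition 2, Lemma~\ref{lem:split}, and the law of large numbers thus give $\P_n\widehat\phi_j=\psi_j+\op(1)$ for every $j$. By Lemma~\ref{lem:max}, with probability tending to one,
\[
\widehat\U(\Gamma)=\P_n\{\widehat\phi_0+\sigma\Gamma(\widehat\phi_0-\widehat\phi_{j'})\},\qquad\text{while}\qquad\U(\Gamma)=\P\{\phi_0+\sigma\Gamma(\phi_0-\phi_{j'})\}.
\]
Conditioning on $X_{-j}$ gives the usual doubly robust identity
\begin{equation} \label{eq:dr}
\P(\widehat\phi_j-\phi_j)=\P\left\{\sum_a(2a-1)\frac{(\widehat\pi_a-\pi_a)(\widehat\mu_a-\mu_a)}{\widehat\pi_a}\right\},
\end{equation}
with all nuisance functions evaluated at $X_{-j}$. For $j\in\{0,j'\}$, this is $\op(n^{-1/2})$ by Cauchy--Schwarz and conditions 1 and 3. Lemma~\ref{lem:split} now gives \eqref{eq:fxlim}.
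\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:odds}}

\begin{proof}
\emph{Measured confounding.} Since $X$ is bounded, the first three derivatives of $\ell_b$ in $b$ are uniformly bounded. Condition 2 gives $\P\dot\ell=0$, so $G_n=\P_n'\dot\ell=\Op(n^{-1/2})$. Also, $I_n=\P_n'\{\Psi'(\beta^TX)XX^T\}$ converges in probability to $I_\beta$, which is positive definite by condition 1. Taylor's theorem for the concave function $Q_n(h)=\P_n'(\ell_{\beta+h}-\ell_\beta)$ gives, with non-random constants,
\[
Q_n(h)=h^TG_n-\tfrac12h^TI_nh+O(\|h\|^3),\qquad\nabla Q_n(h)=G_n-I_nh+O(\|h\|^2).
\]
Fix any sufficiently small $r>0$. With probability tending to one, $Q_n<0=Q_n(0)$ on the sphere $\|h\|=r$, and hence outside it by concavity. On this event $\widehat\beta$ exists, and $\widehat h=\widehat\beta-\beta$ satisfies $\|\widehat h\|<r$ and $\nabla Q_n(\widehat h)=0$. Thus $\widehat h=\op(1)$, and the second expansion gives $\|G_n-I_\beta\widehat h\|=\op(1)\|\widehat h\|$. It follows that $\widehat h=\Op(n^{-1/2})$, and then that $\widehat h=I_\beta^{-1}G_n+\op(n^{-1/2})$. By Lemma~\ref{lem:max},
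\begin{equation} \label{eq:Mhat}
\widehat M-M=(\P_n'-\P)\phi_M+\op(n^{-1/2})=\Op(n^{-1/2}).
\end{equation}

\emph{The bound.} By condition 4, Lemma~\ref{lem:diff}, and \eqref{eq:Mhat},
\[
\P\widehat\varphi=u(e^{\Gamma\widehat M})+\op(n^{-1/2})=\U(\Gamma)+D\,(\P_n'-\P)\phi_M+\op(n^{-1/2}).
\]
By condition 3 and Lemma~\ref{lem:split}, $\P_n\widehat\varphi=\P\widehat\varphi+(\P_n-\P)\varphi_{t_0}+\op(n^{-1/2})$. This proves \eqref{eq:single}. The two samples have the same law, so \eqref{eq:single} also holds with their roles exchanged. Averaging the two expansions proves \eqref{eq:cf}.
\end{proof}

\section{Technical results for sample splitting and maxima} \label{app:tech}

\begin{lemma} \label{lem:split}
If $f$ is integrable, $\widehat f$ is built from the training sample, and $\|\widehat f-f\|_2=\op(1)$, then
\[
\P_n\widehat f=\P\widehat f+(\P_n-\P)f+\op(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
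Given the training sample, $\sqrt n(\P_n-\P)(\widehat f-f)$ has mean zero and variance at most $\|\widehat f-f\|_2^2$. By Chebyshev's inequality, its absolute value exceeds $\eta>0$ with probability at most $\E\min(1,\|\widehat f-f\|_2^2/\eta^2)$, which tends to zero.
\end{proof}

\begin{lemma} \label{lem:max}
If $v$ is separated at $j'$ with sign $\sigma$ and $\widehat v=v+\op(1)$, then $\max_j|\widehat v_j|=\sigma\widehat v_{j'}$ with probability tending to one.
\end{lemma}

\begin{proof}
The vectors separated at $j'$ with sign $\sigma$ form an open set. It contains $v$, and the equality holds throughout it.
\end{proof}

\end{document}
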